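# From Three Views to Any Graph: How Many Confounders Can Dependent Judges Resolve?

Claude

*Autonomous unpublished manuscript*

## Abstract

The tensor step of CARE separates quality from confounders by splitting the judges into three groups with no edges between them. A connected judge graph has no such split. We ask how many latent states a given judge graph can resolve by any method, and we answer this for every graph. Let $p$ judges score on an $m$-point scale. If one judge is adjacent to all the others, or the graph is a disjoint union of two cliques, even two states are not identifiable. For **every other graph**, the largest generically identifiable number of states is
$$(1+o(1))\,m^{p-\omega}/\nu\qquad(m\to\infty),$$
where $\omega$ is the size of a largest clique and $\nu$ is the number of cliques of that size. This matches the parameter count, constant included. In the same range, the scores also determine the graph and the number of states, as the unique explanation with the fewest parameters.

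## 1 Introduction

LLM judges agree for three reasons: they perceive the same quality, they react to the same confounders, and they depend on each other directly. CARE [1] represents all three in a Markov random field (MRF). For discrete latents, it estimates the graph of direct dependencies, cuts it into three independent views, and decomposes a third-order tensor. Its guarantee assumes that the cut exists [1, Assumption D.8 (A5)], so the graph must have at least three components.

This leaves open what an edge between judges really costs. Each additional binary confounder doubles the number of latent states. **How many states can a given graph support, and can an edge be mistaken for extra states?**

We find that the three-view cut plays no role in the answer. Apart from two exceptional families, a graph costs only its parameters, to first order.

**Our Contributions.** We (i) classify the graphs that permit identification on a sufficiently fine scale, (ii) find the asymptotically exact number of identifiable states for each, and (iii) show that the graph need not be known. Earlier classifications over broad families of graphs treat two latent states and give local identifiability [4, 5]. Ours is global and holds up to the parameter count.

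## 2 The Confounder Capacity of a Judge Graph

**Motivation.** An assumption made for an algorithm can look like a limit of the data. To tell the two apart, we keep only the conditional independence statements of the graphical framework in [1, App. C.1].

**Latent-state MRF.** Let $H\in[k]$ record the joint value of the quality $Q$ and all confounders. Given $H$, the scores $J\in[m]^p$ have a positive law that is Markov with respect to a graph $G$. The latent state may change both a judge's behavior and the strength of its edges. We observe samples from
$$P=f_1+\dots+f_k,\qquad f_r(x)=\Pr(H=r,\,J=x).$$
Each $f_r$ has
$$d_G=\sum_{S\text{ a clique of }G}(m-1)^{|S|}=(1+o(1))\,\nu m^{\omega}$$
parameters, where the empty set counts as a clique. Recovering the $f_r$ gives the posterior $\Pr(H=r\mid J=x)=f_r(x)/P(x)$ used for aggregation.

**Approach.** The main task is to show that the tangent spaces of the model at $f_1,\dots,f_k$ are linearly independent. A random matrix argument shows that their sum falls short of full dimension by a negligible fraction. An algebraic argument shows that any shortfall grows quadratically as states are added. For dense graphs these two facts are compatible. We therefore restrict each judge to a suitably sized part of its scale, where they force the shortfall to be zero.

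**Theoretical guarantees.** Call a judge a *hub* if it is adjacent to all others. Call $G$ *admissible* if it has no hub and is not a disjoint union of two cliques.

(i) *Identifiability:* an inadmissible graph identifies only $k=1$. An admissible graph identifies every $k\le(1-\varepsilon)m^p/d_G$ once $m$ is large, and no $k>m^p/d_G$ (App. D.2).

(ii) *Graph recovery:* in this range, every competing explanation, on any graph, has strictly more parameters (App. D.3).

(iii) *Estimation:* selecting the smallest model that fits recovers the graph, and recovers the components at the parametric rate (App. C, D.3).

## 3 Worked Examples

### 3.1 Small Panels

**Setup.** Let $k^*$ be the largest generically identifiable number of states, and let $m\to\infty$.

| Judge graph | Three-view cut | $k^*$ |
|---|---|---|
| Star | No | $1$ |
| Two disjoint edges | No | $1$ |
| Path on four judges | No | $\sim m^2/3$ |
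| Cycle on four judges | No | $\sim m^2/4$ |
| Cycle on five judges | No | $\sim m^3/5$ |
| A clique of size at least 2 and two isolated judges | Yes | $\sim m^2$ |

**Results.** The path and the two cycles contain no three pairwise nonadjacent judges, so conditioning cannot create three views either. They nevertheless resolve many states. Deleting the middle edge of the path lowers $k^*$ from about $m^2/3$ to $1$.

If each latent variable has $m$ levels, like the scores, an admissible panel resolves exactly **$p-\omega-1$** such variables for large $m$. One more is impossible because $d_G>m^\omega$.

### 3.2 A Five-Point Scale

**Setup.** Take ten judges in a cycle with $m=5$, so that $d_G=201$.

**Results.** By Theorem D.3 with condition (B2), every $k\le48{,}384$ is identifiable and no $k\ge48{,}586$ is. A binary quality variable with fourteen binary confounders is identifiable up to the labeling of states. With fifteen confounders it is not.

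## 4 Conclusion

Judge graphs obey a dichotomy: they resolve either no latent structure, or asymptotically as much as the parameter count allows. In the second case, edges and latent states can be told apart from the scores alone.

---

Appendix A lists notation, Appendix B reviews earlier work, and Appendix C gives the estimator. Appendix D states the results and then proves them. Appendix E discusses limitations.

# A Glossary

| Symbol | Definition |
|---|---|
| $p,m,k,n$ | Numbers of judges, score levels, latent states and samples |
| $\omega,\nu,\tau$ | Clique number, number of maximum cliques, and $p-\omega$ |
| $\Omega,N$ | A box of score patterns and its size |
| $W,d,\rho$ | Space of log-potentials on $\Omega$, its dimension, and $d/N$ |
| $\mathcal F_G$ | The cone $\exp(W)$ |
| $\ell_j$ | Generic dimension of a sum of $j$ tangent spaces |
| $\delta_j$ | Generic dimension of the intersection of that sum with one more |

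# B Related Work

## B.1 Dependent LLM Judges

CARE [1] combines graph recovery with tensor decomposition. The method of [19] models dependence between votes with Ising models. VoirDire [20] uses interventions to tell quality from nuisance directions. That labeling problem arises after the one studied here, which is whether the decomposition is determined at all.

## B.2 Identifiability of Latent-Class Models

**Independent views.** Kruskal's theorem [2] underlies the three-view theory of [3]. For edgeless graphs, the secant varieties of Segre varieties give much larger generic bounds [9, 10].

**Dependent views.** The methods of [6, 7] condition on separators to create independent views, and [8] treats Markov chains. For two states, [4] characterizes local identifiability at all parameter values, and [5] computes the dimension of the mixture model for decomposable graphs.

**General secant varieties.** Building on [11], Blomenhofer and Casarotti [12] prove independence of up to $N/d-d$ generic tangent spaces for a $d$-dimensional invariant cone in an irreducible $N$-dimensional representation. Massarenti and Mella [13] pass from such independence to uniqueness.

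## B.3 Our Contribution in Context

When $2\omega<p$, our asymptotic formula follows from [12, 13] together with Lemma D.12, as does the bound under (B2) below. We have not found these applications in the literature. When $2\omega\ge p$, the bound $N/d-d$ is vacuous. This range includes the path and cycle on four judges, and every panel in which half the judges are mutually dependent. It also contains the two-clique exception, so symmetry and dimension alone cannot decide it. Settling this range and recovering the graph are our main technical contributions.

Three ingredients draw on earlier ideas. Lemma D.8 is the stationarity argument of [11, 12]. Lemma D.9 uses Hajnal's clique lemma [14]. Lemma D.11 follows the principle that incoherence produces universal spectra [15], and its treatment of first and last occurrences is in the spirit of [16].

# C Algorithm Details

**Algorithm 1** Smallest-model aggregation

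**Input:** $n$ independent score vectors, with empirical law $\hat P$.

1. List the pairs $(G',k')$ in increasing order of $k'd_{G'}$.
2. Select the first pair whose set of mixtures is at Euclidean distance less than $n^{-1/3}$ from $\hat P$.
3. Choose a mixture $\sum_r\hat f_r$ in that set which attains the distance to within $1/n$.

**Output:** The selected graph and the posteriors $\hat f_r/\sum_s\hat f_s$.

As in CARE, anchors are then needed to assign a quality value to each state.

# D Theory

## D.1 Model and Notation

We work on a box $\Omega=\prod_i[m_i]$ of size $N$, with all $m_i\ge2$. Unless stated otherwise, $\Omega=[m]^p$.

Let $W_S^0$ consist of the functions of $x_S$ that have mean zero in each coordinate of $S$. These spaces, for $S\subseteq[p]$, form an orthogonal decomposition of $\mathbb R^\Omega$. Put
$$W=\bigoplus_{S\text{ clique}}W_S^0,\qquad d=\dim W,\qquad \rho=d/N.$$
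By the Hammersley–Clifford theorem, the possible components $f_r$ are, up to total mass, the elements of $\mathcal F_G=\exp(W)$. These are the products $\prod_{S\text{ clique}}\psi_S(x_S)$ of positive potentials. Uniqueness is unaffected by scaling, so we ignore total mass.

A property is *generic* if it holds outside the zero set of a nonzero polynomial in the potentials. We call $k$ *identifiable* if, for generic $f_1,\dots,f_k\in\mathcal F_G$, every $k$-tuple in $\mathcal F_G$ with the same sum is a permutation of them.

The tangent space of $\mathcal F_G$ at $f$ is $fW$, with pointwise multiplication. For generic $f_0,f_1,\dots$, define
$$\ell_j=\dim\sum_{r=1}^jf_rW,\qquad \delta_j=\dim\Big(f_0W\cap\sum_{r=1}^jf_rW\Big).$$
Then $\delta_j$ is nondecreasing, $\delta_j\le d$, and
$$kd-\ell_k=\sum_{j<k}\delta_j.\tag{1}$$
Minors are polynomials in the potentials. Hence $\ell_j$ is also the maximum dimension over all real potentials, including negative ones.

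## D.2 Identifiability

**Assumption D.1** (Admissibility). $G$ has no hub and is not a disjoint union of two cliques.

**Assumption D.2** (Parameter budget). One of the following holds.

- (B1) $kd_G\le(1-\varepsilon)m^p$ and $m\ge m_0(p,\varepsilon)$, where $0<\varepsilon<1$.
- (B2) $kd_G\le m^p-d_G^2$, with any $m\ge2$.

**Theorem D.3** (Dichotomy). *There is a finite $m_0(p,\varepsilon)$ for which the following hold.*

*(a) If $G$ is inadmissible, no $k\ge2$ is identifiable.*

*(b) Under Assumptions D.1 and D.2, $k$ is identifiable.*

*(c) No $k>m^p/d_G$ is identifiable.*

*In particular, $k^*=(1+o(1))m^{p-\omega}/\nu$ for every admissible $G$.*

## D.3 Graph Recovery and Estimation

**Theorem D.4** (Unknown graph). *Under Assumptions D.1 and D.2, let $f_1,\dots,f_k\in\mathcal F_G$ be generic. Suppose that*
$$f_1+\dots+f_k=g_1+\dots+g_{k'},\qquad g_r\in\mathcal F_{G'},$$
*for any graph $G'$ and any $k'$ with $k'd_{G'}\le kd_G$. Then $G'=G$, $k'=k$, and the $g_r$ are a permutation of the $f_r$.*

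**Corollary D.5** (Estimation). *For a fixed generic model as in Theorem D.4, Algorithm 1 selects $(G,k)$ with probability tending to one. After relabeling, $\max_r\|\hat f_r-f_r\|=O_P(n^{-1/2})$.*

**Corollary D.6** (Real-valued scores). *Let $G$ be admissible, let $k$ be arbitrary, and let scores lie in $[0,1]$. Draw positive continuous potentials so that any finite collection of their values has a joint density. Almost surely, $\sum_{r\le k}f_r$ has only one decomposition into $k$ products of positive continuous clique potentials, up to order.*

## D.4 Independence of Tangent Spaces

The results above rest on the following statement.

**Proposition D.7.** *Under Assumptions D.1 and D.2, $\ell_{k+1}=(k+1)d$.*

Its proof uses four lemmas.

**Lemma D.8** (Overlaps grow). *On any box, if $\delta_j>0$ and $\ell_j<N$, then $\delta_{j+1}\ge\delta_j+1$.*

**Lemma D.9** (A balanced box). *Suppose $G$ has no hub, and fix $\varepsilon>0$. For large $m$ there is a box with $m^{1/p}\le m_i\le m$ such that*
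$$(1-o(1))\nu\le\rho m^\tau\le(1+\varepsilon/4)\nu,\qquad N\rho^2=O_{p,\varepsilon}(1).$$

On this box, draw independent uniform signs for all vertex and edge potentials, and put
$$f(x)=\prod_i\xi_i(x_i)\prod_{uv\in E(G)}\xi_{uv}(x_u,x_v).$$
Let $\Pi_f$ be the orthogonal projection onto $fW$.

**Lemma D.10** (Pairs are nearly orthogonal). *We have $\mathbb E\Pi_f=\rho I$. If $G$ is admissible, there are $\eta=o(1)$ and $c>0$ such that, for large $m$, independent copies $f,g$ satisfy*
$$\Pr(\|\Pi_f\Pi_g\|>\eta)\le e^{-m^c}.$$

**Lemma D.11** (From pairs to sums). *Consider a sequence of finitely supported laws of orthogonal projections on $\mathbb R^N$, with mean $\rho I$ and $\rho\to0$. Let $\Pi_1,\Pi_2,\dots$ be independent copies. Suppose that, for some $\eta\to0$ and every fixed $b$,*
$$\Pr(\|\Pi_1\Pi_2\|>\eta)=o(\rho^b).$$
*If $k\rho\to\alpha\in(0,1)$, then $\mathbb E\operatorname{rank}(\Pi_1+\dots+\Pi_k)\ge(\alpha-o(1))N$.*

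To pass from independence to uniqueness, we need one more lemma and a published theorem.

**Lemma D.12** (Multipliers). *If $G$ has no hub, every $u\in\mathbb C^\Omega$ with $uW_{\mathbb C}\subseteq W_{\mathbb C}$ is constant.*

**Theorem** (Massarenti–Mella [13, Theorem 1.5]). *Let $X\subset\mathbb P^{N-1}$ be an irreducible complex variety of dimension $d-1$ that lies in no hyperplane. Suppose that its Gauss map is generically finite, that $(k+1)d\le N$, and that its $(k+1)$-th secant variety has dimension $(k+1)d-1$. Then a general point of the $k$-th secant variety lies in the span of a unique set of $k$ points of $X$.*

Here the Gauss map sends a smooth point to its tangent space. The $k$-th secant variety is the closure of the union of the spans of $k$ points of $X$.

## D.5 Proofs

### Proof of Lemma D.8

Suppose $\delta_{j+1}=\delta_j>0$. Choose $f_0,\dots,f_{2j}$ so that every partial sum of their tangent spaces has its generic dimension. For $A\subseteq[2j]$, let
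$$D_A=f_0W\cap\sum_{r\in A}f_rW.$$
If $|A|=j$ and $b\notin A$, then $D_A\subseteq D_{A\cup\{b\}}$ and their dimensions agree, so they are equal. Exchanging one index at a time shows that $D:=D_{[j]}\ne0$ lies in $\sum_{r>j}f_rW$.

Fix $f_0,\dots,f_j$. The argument applies to a dense set of choices $g=(f_{j+1},\dots,f_{2j})$. The condition $\dim(D+\sum_rg_rW)\le\ell_j$ is closed, so it holds for every $g\in\mathcal F_G^j$. Thus $D$ lies in
$$Z=\bigcap\Big\{\textstyle\sum_rg_rW:\ g\in\mathcal F_G^j,\ \dim\sum_rg_rW=\ell_j\Big\}.$$

The nonzero space $Z$ is invariant under multiplication by $\mathcal F_G$. Positive product functions span $\mathbb R^\Omega$, so $Z$ contains the indicator of a point. It is also invariant under relabeling each judge's scores, so it contains every point indicator. Therefore $\ell_j=N$, a contradiction. ∎

### Proof of Lemma D.9

**Step 1: Hajnal's inequality.** In a graph with clique number $\omega'$, the intersection $I$ and union $Y$ of all maximum cliques satisfy $|I|+|Y|\ge2\omega'$.

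To see this, add the cliques one at a time. Equality holds for the first. When $S$ is added, $I\cup(S\cap Y)$ is a clique, so $|I\setminus S|\le|S\setminus Y|$. Thus $|I|+|Y|$ does not decrease.

**Step 2: Small witness sets.** For $U\subseteq[p]$, put $\tau(U)=|U|-\omega(G[U])$. Each vertex $v$ has a non-neighbor $v'\ne v$. Choose $U_v$ minimal among the sets that contain $v,v'$ and satisfy $\tau(U_v)=\tau$.

Define $I,Y$ for $G[U_v]$. Deleting a vertex of $I$ leaves $\tau(U_v)$ unchanged, so minimality gives $I\subseteq\{v,v'\}$. If $I$ contains one of these vertices, the other lies outside $Y$. In either case $|I|+|Y|\le|U_v|$. Step 1 now gives $2(|U_v|-\tau)\le|U_v|$, that is, $|U_v|\le2\tau$.

Every clique $S$ of $G$ satisfies $|U_v\setminus S|\ge\tau$. Hence the weights $y_i=|\{v:i\in U_v\}|/p$ satisfy
$$\frac1p\le y_i\le1,\qquad \sum_iy_i\le2\tau,\qquad \sum_{i\notin S}y_i\ge\tau\quad\text{for every clique }S.\tag{2}$$

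**Step 3: The box.** Fix $s=\lceil2^{p+2}/\varepsilon\rceil$. Set $m_i=m$ if $y_i=1$, and $m_i=\lceil sm^{y_i}\rceil$ otherwise. For large $m$ we have $m_i\le m$ and $N\le(2s)^pm^{2\tau}$. Also,
$$\rho=\sum_{S\text{ clique}}\ \prod_{i\in S}\Big(1-\frac1{m_i}\Big)\prod_{i\notin S}\frac1{m_i}.$$
For a maximum clique, (2) forces $y_i=1$ outside $S$, so its term is $(1-o(1))m^{-\tau}$ and at most $m^{-\tau}$.

For any other clique, either $y_i=1$ for all $i\notin S$ and the term is at most $m^{-\tau-1}$, or (2) bounds the term by $m^{-\tau}/s$. For $m\ge s$, these terms sum to at most $(\varepsilon/4)m^{-\tau}$. Both claims follow. ∎

### Proof of Lemma D.10

Let $\Pi$ project onto $W$, and let $D_f$ be multiplication by $f$. Then $\Pi_f=D_f\Pi D_f$. The vertex signs give $\mathbb Ef(x)f(x')=0$ for $x\ne x'$. By relabeling symmetry, all diagonal entries of $\Pi$ equal $\rho$. Hence $\mathbb E\Pi_f=\rho I$.

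We have $\|\Pi_f\Pi_g\|=\|\Pi D_{fg}\Pi\|$, and $fg$ has the law of $f$. There are at most $4^p$ pairs of cliques $S,S'$. It therefore suffices to bound the average of $afb$ over $\Omega$, uniformly over functions $a(x_S)$ and $b(x_{S'})$ of mean square one. Put $M=\min_im_i\ge m^{1/p}$.

**Case 1: Some $v$ lies outside $S\cup S'$.** With the other coordinates fixed, the values of $f$ along $x_v$ are independent signs. By Hoeffding's inequality, all averages of $f$ along $x_v$ are at most $M^{-1/4}$ in absolute value, except with probability $2m^pe^{-\sqrt M/2}$. Average over $x_v$ first and apply Cauchy–Schwarz to get the bound $M^{-1/4}$.

**Case 2: $S\cup S'=[p]$.** A vertex of $S\cap S'$ would be a hub, so the cliques are disjoint. Neither is empty, since $G$ is not complete. Admissibility then supplies an edge $uv$ with $u\in S$ and $v\in S'$.

Fix all coordinates except $x_u,x_v$. Every factor of $afb$ other than $\xi_{uv}$ now depends on at most one of them. Apply the operator norm bound for the matrix $\xi_{uv}$, and then Cauchy–Schwarz over the fixed coordinates. This bounds the average by $\|\xi_{uv}\|/\sqrt{m_um_v}$.

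A random sign matrix has norm at most $C(\sqrt{m_u}+\sqrt{m_v}+t)$, except with probability $2e^{-t^2}$ [18, Theorem 4.4.5]. Taking $t=\sqrt M$ gives the bound $3C/\sqrt M$.

A union bound over pairs of cliques finishes the proof. ∎

### Proof of Lemma D.11

**Step 1: Reducing words.** Put $A=\sum_{r\le k}\Pi_r$, and expand $A^q$ into words $\Pi_{r_1}\cdots\Pi_{r_q}$. Equality of letters defines a partition $\pi$ of $[q]$.

Adjacent equal letters can be merged. In expectation, a letter that occurs once can be deleted in exchange for a factor $\rho$. Both operations preserve whether the partition has a crossing. A nonempty noncrossing partition has a block that is an interval. So a noncrossing word reduces completely and has expectation $\rho^{|\pi|}I$.

A crossing word reduces to a nonempty word in which adjacent letters differ and each of its $b$ letters occurs at least twice. We claim that the expectation of this reduced word has norm $o(\rho^b)$.

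**Step 2: Crossings are negligible.** Take the leftmost position that is the last occurrence of its letter, say $r$. The preceding letter $s\ne r$ occurs again later, and $r$ occurs earlier. Insert
$$Y=\mathbf 1\{\|\Pi_s\Pi_r\|\le\eta\}\,\Pi_s\Pi_r$$
between these two positions. This changes the expectation by at most $\Pr(\|\Pi_s\Pi_r\|>\eta)=o(\rho^b)$ in norm.

Regard the matrices as multiplication operators on the $L^2$ space of $\mathbb R^N$-valued functions of the $b$ random projections. Let $E_t$ integrate out $\Pi_t$, and put $E=\prod_tE_t$. The norm of the expected word equals the norm of $E\,(\text{word})\,E$.

The operator $E_t$ commutes with every factor that does not involve $\Pi_t$. Move its left copy next to the first occurrence of $t$, and its right copy next to the last. The factor $Y$ causes no obstruction, since it lies between the first and last occurrences of both $r$ and $s$. Now
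$$\|E_t\Pi_t\|^2=\|\Pi_tE_t\|^2=\|E_t\Pi_tE_t\|=\rho.$$
So each letter contributes $\rho$, the factor $Y$ contributes at most $\eta$, and all remaining factors are contractions. The norm is at most $\eta\rho^b$, which proves the claim.

**Step 3: The limiting spectrum.** There are $(1+o(1))k^{|\pi|}$ words with partition $\pi$. Therefore
$$\frac1N\mathbb E\operatorname{tr}A^q\longrightarrow\sum_{\pi\text{ noncrossing}}\alpha^{|\pi|}.$$
These are the moments of the free Poisson (Marchenko–Pastur) law of rate $\alpha$. This law is compactly supported and has mass $1-\alpha$ at zero [17, Lecture 12]. The expected spectral distribution of $A$ thus converges weakly to it. Since $\{0\}$ is closed,
$$\limsup \mathbb E\dim\ker A/N\le1-\alpha.\qquad∎$$

### Proof of Proposition D.7

**Under (B2).** If the claim fails, (1) gives $\delta_k\ge1$. For $j\le k+d-1$ we have $\ell_j\le jd<N$. Lemma D.8 then gives $\delta_{k+d}\ge d+1$, which is impossible.

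**Under (B1).** Work first on the box of Lemma D.9, with $N,d,\rho,\ell_j,\delta_j$ referring to that box. Put
$$k_0=\lfloor(1-\varepsilon/2)/\rho\rfloor,\qquad k_1=\lfloor(1-\varepsilon/4)/\rho\rfloor.$$
Since $d_G/m^p=(1+o(1))\nu m^{-\tau}$, condition (B1) gives $k+1\le k_0$ for large $m$.

The range of a sum of orthogonal projections is the sum of their ranges. So Lemmas D.10 and D.11 give
$$k_1d-\ell_{k_1}=o(N).\tag{3}$$

Suppose $\ell_{k_0}<k_0d$. Then $\delta_{k_0-1}\ge1$. Since $\ell_j<N$ for $j\le k_1$, Lemma D.8 and (1) give
$$k_1d-\ell_{k_1}\ge\sum_{i=1}^{k_1-k_0+1}i\ge\frac{\varepsilon^2}{32\rho^2}.$$
Because $N\rho^2=O(1)$, this contradicts (3) for large $m$. Hence $k+1$ generic tangent spaces are independent on the box.

Return to $[m]^p$. Generic potentials restrict to generic potentials on each of the finitely many sub-boxes of this shape. A relation $\sum_{r\le k+1}f_rw_r=0$ with $w_r\in W$ therefore forces every $w_r$ to vanish on each such sub-box. These sub-boxes cover $[m]^p$, so all $w_r=0$.

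Finally, take $m_0$ large enough for all admissible graphs on $p$ vertices. ∎

### Proof of Lemma D.12

Since $1\in W$, we have $u\in W_{\mathbb C}$. Write $u=\sum_Su_S$ in the orthogonal decomposition. If $u$ is nonconstant, choose a nonempty $S$ that is maximal with $u_S\ne0$. This $S$ is a clique.

For $v\notin S$, let $\phi(x_v)$ be nonzero with mean zero. Only $u_S$ and $u_{S\cup\{v\}}=0$ can contribute to the $S\cup\{v\}$ component of $u\phi$. That component is therefore $u_S\phi\ne0$. Since $u\phi\in W_{\mathbb C}$, the set $S\cup\{v\}$ is a clique. This holds for all $v\notin S$, so every vertex of $S$ is a hub, a contradiction. ∎

### Proof of Theorem D.3

**(a)** Suppose $v$ is a hub. Multiplication by $\mathbf 1\{x_v=1\}$ preserves $W$. Exchanging $f_1$ and $f_2$ on $\{x_v=1\}$ therefore gives two elements of $\mathcal F_G$ with the same sum. Generically, the new tuple is not a permutation of the old one.

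If $G$ is a disjoint union of two cliques, write $f_r=a_r\otimes b_r$. For small $t$,
$$f_1+f_2=a_1\otimes(b_1+tb_2)+(a_2-ta_1)\otimes b_2$$
generically gives a continuum of positive decompositions. In this case $a_1\otimes b_2\in f_1W\cap f_2W$, so also
$$\ell_k<kd\quad\text{for all }k\ge2.\tag{4}$$

**(b)** Let $\hat X\subseteq\mathbb C^\Omega$ be the Zariski closure of $\mathcal F_G$, and let $X$ be its projectivization. The cone $\hat X$ is irreducible, has dimension $d$, and spans $\mathbb C^\Omega$.

Products of nowhere-zero complex potentials form a dense torus in $\hat X$, with tangent space $fW_{\mathbb C}$ at $f$. By Lemma D.12, two such points with the same tangent space are proportional. So the Gauss map of $X$ is generically injective.

The dimension of the affine $j$-th secant variety is the generic rank $\ell_j$ of the differential of the sum map. Proposition D.7 therefore supplies the remaining hypotheses of the Massarenti–Mella theorem.

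Positive potentials are Zariski dense, so its conclusion applies to generic $f_1,\dots,f_k\in\mathcal F_G$. Their sum lies outside the lower secant varieties, and they are linearly independent, so their scalings are determined too. The decomposition is thus unique up to order, even within $\hat X^k$.

**(c)** The sum map sends a manifold of dimension $kd>N$ into $\mathbb R^N$. It has constant rank near a generic point, so the fiber through that point has positive dimension. ∎

### Proof of Theorem D.4

Let $\sigma$ and $\sigma'$ be the affine secant varieties for $(G,k)$ and $(G',k')$. Write $W'$ and $d'$ for the log-potential space of $G'$ and its dimension. Both varieties are irreducible, and
$$\dim\sigma'\le k'd'\le kd=\dim\sigma.$$
There are finitely many competing pairs. A generic $P\in\sigma$ avoids every $\sigma'$ that does not contain $\sigma$. It remains to treat the case $\sigma'=\sigma$, in which $\dim\sigma'=k'd'=kd$.

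**Step 1: $G'\subseteq G$.** Take $w\in W'$. Multiplication by $e^{tw}$ preserves $\sigma'=\sigma$. Differentiating at a generic point gives
$$(f_1+\dots+f_k)\,w\in f_1W+\dots+f_kW.$$
By continuity, this holds whenever the sum on the right is direct. Replace $f_1$ by $2f_1$ and subtract, to get
$$f_1w\in f_1W+\dots+f_kW.$$

By Proposition D.7, choose $f_1,\dots,f_{k+1}$ with independent tangent spaces. Apply the last inclusion to each subfamily that omits one of $f_2,\dots,f_{k+1}$. The resulting sums intersect in $f_1W$, so $w\in W$. Thus $W'\subseteq W$, which means $G'\subseteq G$.

**Step 2: $G\subseteq G'$.** By Step 1, $G'$ has no hub and $d'\le d$. If $G'$ were a disjoint union of two cliques, (4) would force $k'=1$. Then $kd=d'\le d$, so $G'=G$, contradicting admissibility.

Hence $G'$ is admissible. The pair $(G',k')$ also satisfies Assumption D.2, because $k'd'=kd$ and $d'\le d$. Step 1 with the roles exchanged gives $G\subseteq G'$.

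Therefore $G'=G$ and $k'=k$, and Theorem D.3(b) completes the proof. ∎

### Proof of Corollary D.5

The preceding proof places $P$ outside finitely many closed sets, which contain all competing models with no more parameters. Since $\|\hat P-P\|=O_P(n^{-1/2})$, the algorithm selects $(G,k)$ with probability tending to one. Its fitted mixture is within $O_P(n^{-1/2})$ of $P$.

Any sequence of positive $k$-tuples whose sums tend to $P$ is bounded, and its limit points are decompositions of $P$ in $\hat X^k$. By uniqueness, the fitted tuple converges in probability to the true one, up to order. The sum map is an immersion there, so it has a local Lipschitz inverse on its image. ∎

### Proof of Corollary D.6

Almost surely, Theorem D.3(b) applies to the restrictions to all sufficiently fine dyadic grids. On each of these grids, a competing decomposition agrees with the true one up to a permutation. One permutation occurs infinitely often. The grids are nested with dense union, so continuity gives agreement everywhere. ∎

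# E Limitations

The results are generic. They do not automatically cover special submodels, such as CARE's mixture with one covariance shared by all states. The threshold $m_0$ is not explicit, and for dense graphs on a coarse scale we do not determine $k^*$. Algorithm 1 is an exhaustive search, and we give no bound on its sample size that is uniform over models. Finally, identifying the latent states does not say which of them represent high quality.
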